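# Sharp convexity thresholds for the decomposition of vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Popovici proved that every weak solution of a subconvexlike vector equilibrium problem is a proper solution of one of its subproblems. We determine how far this survives when the arithmetic mean in the convexity assumption is replaced by the larger mean $(a+b)/2+|a-b|\,\omega(|a-b|)/2$, where the modulus $0\le\omega<1$ satisfies natural monotonicity conditions. The decomposition holds for all problems of the resulting class only if $\omega=0$. It holds for all those with outcomes bounded below if and only if $\int_0^1\omega(t)\,dt/t<\infty$. For the multi-criteria optimization problems of the class with objectives bounded below, it always recovers almost every weakly minimal outcome, with respect to surface measure, if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$. When the last integral diverges, we construct a continuous problem on a cube in which almost no outcome is recovered.

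**Keywords** Vector equilibrium problem · Proper efficiency · Generalized convexity · Decomposition · Dini condition · Riesz product

## 1 Introduction

Under suitable assumptions, each weakly efficient solution of a multi-criteria problem is efficient for some selection of the criteria. This was proved for convex problems by Lowe et al. (1984). It was extended to classes of quasiconvex problems by Malivert and Boissard (1994), Popovici (2005) and La Torre and Popovici (2010).

Popovici (2017) obtained a stronger conclusion for subconvexlike vector equilibrium problems: the selection can be made so that the solution is proper, that is, has bounded trade-offs. Pourkarimi and Soleimani-damaneh (2015, Theorem 3.5) gave the same conclusion for convexlike optimization problems. Both arguments use linear scalarization. Quasiconvexity is no longer enough, as the criteria $t$ and $-t^3$ show at $t=0$. It is therefore natural to ask where, between convexity and quasiconvexity, the stronger conclusion is lost.

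In this paper we answer this question for a scale of translation equivariant means lying between the arithmetic mean and the maximum. Each mean is described by a modulus $\omega$, subject to the monotonicity conditions of Sect. 2, and defines a class of problems. The zero modulus gives Popovici's class. Constant moduli give the means used in minimax theory by Geraghty and Lin (1983).

We find three thresholds, each independent of the number $n\ge2$ of criteria. If unbounded outcomes are allowed, Popovici's theorem extends to no nonzero modulus. For outcomes bounded below, it extends exactly to the moduli satisfying Dini's condition, although linear scalarization fails for every nonzero modulus. For optimization problems bounded below, its almost everywhere version holds exactly under the square Dini condition. These equivalences concern whole classes of problems. For constant moduli and outcomes bounded below, we also find the best exponent in a Hölder estimate that replaces bounded trade-offs.

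The two integral conditions come from Carleson's (1967) study of increasing maps whose increments on adjacent intervals of equal length are nearly equal. That hypothesis is two-sided, whereas a convexity assumption controls only one side. We therefore prove a one-sided counterpart of his absolute continuity theorem. Our main counterexample uses classical Riesz products (Zygmund 1959, Chap. V, §7), with coefficients fitted to $\omega$.

Section 2 introduces the means and the notions of minimality. In Sect. 3 we derive the positive results from the regularity of certain functions of one variable. Section 4 contains the counterexamples. The main theorems are assembled in Sect. 5.

## 2 Multi-criteria optimization and generalized means

The inequalities $u\le v$ and $u<v$ in $\mathbb R^n$ are understood componentwise. We write $e_1,\dots,e_n$ for the unit vectors, $\mathbf 1$ for their sum, $a^+=\max\{a,0\}$, and $\mathcal H^k$ for $k$-dimensional Hausdorff measure. A set $C$ is *upward* if $C+\mathbb R^n_+=C$. It is *bounded below* if it lies in a translate of $\mathbb R^n_+$. For $w\in\mathbb R^n$ put
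$$\operatorname{gain}(w):=\max_i\,(-w_i)^+,\qquad \operatorname{loss}(w):=\max_i\,w_i^+ .$$
A point $v$ of a set $S\subseteq\mathbb R^n$ is called:

- *weakly minimal* if no $u\in S$ satisfies $u<v$;
- *strongly minimal* if $u\in S$ and $u\le v$ imply $u=v$;
- *properly minimal* (Geoffrion 1968) if, for some $L>0$, we have $\operatorname{gain}(u-v)\le L\operatorname{loss}(u-v)$ for all $u\in S$.

The corresponding sets are $\text{w-min}\,S\supseteq\text{s-min}\,S\supseteq\text{p-min}\,S$. They coincide when $n=1$.

For $\emptyset\ne I\subseteq I_n:=\{1,\dots,n\}$, let $v_I$ and $S_I$ denote the projections onto the coordinates in $I$. If $v\in S$ and $v_I\in\text{w-min}\,S_I$, then $v\in\text{w-min}\,S$. Hence the set of *recovered* points,
$$\text{r-min}\,S:=\{v\in S\mid v_I\in\text{p-min}\,S_I\text{ for some }\emptyset\ne I\subseteq I_n\},$$
is contained in $\text{w-min}\,S$.

We call $v\in\text{w-min}\,S$ *irreducible* if $v_I\notin\text{w-min}\,S_I$ whenever $\emptyset\ne I\subsetneq I_n$. We use the standard device of discarding criteria: if $I$ is minimal under inclusion with $v_I\in\text{w-min}\,S_I$, then $v_I$ is irreducible in $S_I$.

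By a *modulus* we mean a function $\omega:[0,\infty[\,\to[0,1[$ with $\omega(0)=0$ such that, on $]0,\infty[$,
$$\omega(t)\text{ and }t(1-\omega(t))\text{ are nondecreasing, and }\omega(t)/t\text{ is nonincreasing.}$$
Continuity at $0$ is not required. The condition on $t(1-\omega(t))$ follows from the other two if $\omega\le1/2$. A nonzero modulus is positive on $]0,\infty[$. We associate with $\omega$ the mean
$$M(a,b)=M_\omega(a,b):=\frac{a+b}2+\frac{|a-b|}2\,\omega(|a-b|),$$
and apply it to vectors componentwise. If $h=b-a\ge0$, then
$$M(a,b)=a+\frac{1+\omega(h)}2\,h=b-\frac{1-\omega(h)}2\,h. \tag{1}$$
The functions $h(1\pm\omega(h))/2$ are nondecreasing and have sum $h$. Thus $M$ is continuous and nondecreasing in each variable. Its value lies between its arguments, and $M(a+c,b+c)=M(a,b)+c$.

A nonempty set $S\subseteq\mathbb R^n$ is said to be:

- *$\omega$-convex* if $M(u,v)\in S$ for all $u,v\in S$;
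- *closely $\omega$-convex* if $M(u,v)\in\operatorname{cl}(S+\mathbb R^n_+)$ for all $u,v\in S$.

A function $F:D\to\mathbb R^n$ is *$\omega$-subconvexlike* if $F(D)$ is closely $\omega$-convex. Equivalently, for all $x,y\in D$ and $\varepsilon>0$ there is $z\in D$ with
$$F(z)\le M(F(x),F(y))+\varepsilon\mathbf 1 .$$

**Lemma 1** *If $S$ is closely $\omega$-convex, then so is every $S_I$, and $C:=\operatorname{cl}(S+\mathbb R^n_+)$ is upward and $\omega$-convex. Moreover, $\text{w-min}\,S\subseteq\text{w-min}\,C=\operatorname{bd}C$.*

*Proof* The first assertion follows by projection. The set $C$ is upward, so monotonicity of $M$ gives $M(u,v)\in C$ for $u,v\in S+\mathbb R^n_+$. Continuity extends this to $u,v\in C$. If the open set $\{u\mid u<v\}$ meets $C$, then it meets $S+\mathbb R^n_+$, and hence $S$. Finally, this open set meets $C$ exactly when $v\in\operatorname{int}C$. □

For $\omega=0$, our condition on $F$ says that $\operatorname{cl}(F(D)+\mathbb R^n_+)$ is convex. This is the usual $\mathbb R^n_+$-subconvexlikeness (see Popovici 2017, Lemma 3).

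For $p\in\{1,2\}$ we consider the condition
$$\int_0^1\frac{\omega(t)^p}{t}\,dt<\infty. \tag{$\mathrm D_p$}$$
Since $\omega$ is monotone and bounded, $(\mathrm D_p)$ is equivalent to $\sum_k\omega(cq^k)^p<\infty$, for any fixed $c>0$ and $q\in\,]0,1[$. Clearly $(\mathrm D_1)$ implies $(\mathrm D_2)$.

*Remark 1* For $a>0$, the modulus $\omega(t)=\frac12\bigl(1+a^{-1}(\ln(1/t))^+\bigr)^{-a}$ satisfies $(\mathrm D_1)$ exactly when $a>1$, and $(\mathrm D_2)$ exactly when $a>1/2$.

For $1/2<\theta<1$, let $\omega_\theta$ be the modulus equal to $2\theta-1$ on $]0,\infty[$. It satisfies neither condition. Its mean is the Geraghty–Lin mean $\theta\max\{a,b\}+(1-\theta)\min\{a,b\}$. For $1/2\le\theta<1$ we put
$$\gamma(\theta):=\frac{\ln\theta}{\ln(1-\theta)}\in\,]0,1].$$

## 3 Trade-off functions and their regularity

An *$\omega$-profile* is a bounded nondecreasing function $G:[\alpha,\infty[\,\to\mathbb R$ such that, for all $\alpha\le s<t$,
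$$G(t)-G(M(s,t))\le\frac{1+\omega(\Delta)}2\,\Delta,\qquad\text{where }\Delta=G(t)-G(s). \tag{2}$$
Profiles describe the best gain in one criterion when a given loss is allowed in all the others.

**Lemma 2** *Let $C\subseteq\mathbb R^n$, $n\ge2$, be closed, upward, $\omega$-convex and bounded below. Given $w\in\mathbb R^n$ and $j\in I_n$, put*
$$G(s):=\sup\{a\in\mathbb R\mid w+s(\mathbf 1-e_j)-ae_j\in C\}. \tag{3}$$
*If $G(\alpha)>-\infty$, then $G$ is an $\omega$-profile on $[\alpha,\infty[$.*

*Proof* The function $G$ is nondecreasing and bounded above, and the supremum is attained for $s\ge\alpha$. Apply $M$ to the points where $G(s)$ and $G(t)$ are attained. This gives $G(M(s,t))\ge-M(-G(t),-G(s))$, which is (2) by (1). □

The next lemma is the one-sided counterpart of Carleson's theorem mentioned in the introduction.

**Lemma 3** *Let $G:[\beta,\infty[\,\to\mathbb R$ be bounded, continuous and nondecreasing, and let $h_k=2^{-k}h_0>0$. Suppose that $\varepsilon_k\ge0$, $\sum_k\varepsilon_k^2<\infty$, and*
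$$G(x+2h_k)-G(x+h_k)\le(1+\varepsilon_k)\bigl(G(x+h_k)-G(x)\bigr) \tag{4}$$
*for all $x\ge\beta$ and $k\ge1$. Then $G$ is locally absolutely continuous on $]\beta+3h_0,\infty[$.*

*Proof* Put
$$s_k(x):=\frac{G(x+h_k)-G(x)}{h_k},\qquad d_k(x):=s_k(x)-s_k(x+h_k),\qquad p_k:=d_k^+ .$$
These functions are bounded and integrable on $[\beta,\infty[$. Let $\|\cdot\|_a$ denote the norm of $L^2(a,\infty)$. Fix $k\ge1$ and $a\ge\beta$, and write
$$h=h_k,\quad\varepsilon=\varepsilon_k,\quad E=\|s_{k-1}\|_a,\quad P=\|p_{k-1}\|_a .$$
By definition,
$$s_{k-1}(x)=\tfrac12s_k(x)+\tfrac12s_k(x+h),\qquad d_{k-1}(x)=\tfrac12d_k(x)+d_k(x+h)+\tfrac12d_k(x+2h).$$
By (4), the negative part of $d_k$ is at most $\varepsilon s_k$. Therefore
$$\tfrac12p_k(x)+p_k(x+h)+\tfrac12p_k(x+2h)\le p_{k-1}(x)+\varepsilon\bigl(s_{k-1}(x)+s_{k-1}(x+h)\bigr).$$
The three terms on the left are nonnegative, so the square of their sum is at least the sum of their squares. Integration over $]a,\infty[$ yields
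$$\tfrac32\|p_k\|_{a+2h}^2\le(P+2\varepsilon E)^2\le\tfrac65P^2+24\varepsilon^2E^2. \tag{5}$$
Since $0\le s_k\le2s_{k-1}$, we also have
$$\tfrac12s_k(x)^2+\tfrac12s_k(x+h)^2=s_{k-1}(x)^2+\tfrac14d_k(x)^2\le(1+\varepsilon^2)s_{k-1}(x)^2+\tfrac14p_k(x)^2 .$$
Integrating over $]a+2h,\infty[$ and using (5), we obtain
$$\|s_k\|_{a+3h}^2+\|p_k\|_{a+3h}^2\le(1+\varepsilon^2)E^2+\tfrac54\|p_k\|_{a+2h}^2\le(1+21\varepsilon^2)(E^2+P^2).$$

We iterate this inequality, starting from $a=\beta$. As $\sum_{k\ge1}3h_k=3h_0$ and $\prod_k(1+21\varepsilon_k^2)<\infty$, the sequence $(s_k)$ is bounded in $L^2(\beta+3h_0,\infty)$. It converges in the sense of distributions to the derivative of $G$. This distributional derivative therefore belongs to $L^2(\beta+3h_0,\infty)$, and the conclusion follows. □

**Theorem 1** *For any $\omega$-profile $G$ on $[\alpha,\infty[$ and any $\beta>\alpha$ the following hold:*

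1° *$G$ is Hölder continuous on $[\beta,\infty[$. If $\omega=\omega_\theta$, the exponent can be taken to be $\gamma(\theta)$.*

2° *Under $(\mathrm D_1)$, $G$ is Lipschitz continuous on $[\beta,\infty[$.*

3° *Under $(\mathrm D_2)$, $G$ is locally absolutely continuous on $]\alpha,\infty[$.*

*Proof* Put $r=\beta-\alpha$ and choose $B>\sup G-G(\alpha)$. Let $\theta=(1+\omega(\max\{r,B\}))/2$ and $\gamma=\gamma(\theta)$. For $t\ge\beta$ define
$$r_0=r,\qquad r_{k+1}=\frac{1-\omega(r_k)}2\,r_k,\qquad\Delta_k=G(t)-G(t-r_k).$$
By (1) and (2), $\Delta_{k+1}\le\frac12(1+\omega(\Delta_k))\Delta_k$. In particular,
$$\Delta_k\le B\theta^k,\qquad(1-\theta)r_k\le r_{k+1}\le r_k/2 .$$
Since $G$ is bounded, in 1° and 2° it suffices to estimate $G(t)-G(t-h)$ for $0<h\le r$. Choose $k$ with $r_{k+1}<h\le r_k$. Then
$$G(t)-G(t-h)\le B\theta^k\le2B(1-\theta)^{(k+1)\gamma}\le2B(h/r)^\gamma ,$$
which proves 1°. Under $(\mathrm D_1)$,
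$$\frac{\Delta_k}{r_k}\le\frac Br\prod_{l\ge0}\frac{1+\omega(B\theta^l)}{1-\omega(r2^{-l})}=:L<\infty .$$
Hence $G(t)-G(t-h)\le Lr_k\le Lh/(1-\theta)$, which proves 2°.

In 3° we may assume that $\omega\ne0$. By 1°, there is $K\ge2$ with $G(x+2h)-G(x)\le Kh^\gamma$ for $x\ge\beta$ and $0<h\le1$. Put $h_k=2^{-k}h_0$ and $\eta_k=\omega(Kh_k^\gamma)>0$. Condition $(\mathrm D_2)$ gives $\sum_k\eta_k^2<\infty$ and $\omega(0+)=0$. Take any $h_0\le1$ so small that $\eta_0\le1/400$.

Fix $k$ and $x\ge\beta$. Write $h=h_k$, $\eta=\eta_k$, $\lambda=(1-\eta)/2$ and $\Delta=G(x+2h)-G(x)$. Both $\omega(2h)$ and $\omega(\Delta)$ are at most $\eta$. Thus (2) implies
$$G(t)-G(t-\lambda(t-s))\le(1-\lambda)(G(t)-G(s))\qquad(x\le s<t\le x+2h). \tag{6}$$
With $y=x+h+\eta h$, one application of (6) gives
$$G(x+2h)-G(y)\le\tfrac12(1+\eta)\Delta .$$
Choose the integer $l\ge0$ with $\lambda^{l+1}<\eta\le\lambda^l$. Then $l\le2^l\le1/\eta$ and $\lambda^l\le3\eta$. Applying (6) to the intervals $[y-\lambda^ih,y]$, $0\le i<l$, we get
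$$G(y)-G(x+h)\le(1-\lambda)^l\Delta\le\lambda^l(1+3\eta)^l\Delta\le3\exp(3)\,\eta\Delta\le61\eta\Delta .$$
Consequently $G(x+2h)-G(x+h)\le(\frac12+62\eta)\Delta$. Since $(1+124\eta)/(1-124\eta)\le1+400\eta$, inequality (4) holds with $\varepsilon_k=400\eta_k$. Lemma 3 now proves 3°, because $\beta-\alpha$ and $h_0$ can be arbitrarily small. □

**Theorem 2** *Let $S\subseteq\mathbb R^n$ be closely $\omega$-convex, and let $v\in\text{w-min}\,S$ be irreducible. Then:*

1° *$v\in\text{s-min}\,S$.*

2° *If $S$ is bounded below and $(\mathrm D_1)$ holds, then $v\in\text{p-min}\,S$.*

3° *If $S$ is bounded below and $\omega=\omega_\theta$, then there is $L>0$ such that $\operatorname{gain}(u-v)\le L\operatorname{loss}(u-v)^{\gamma(\theta)}$ for all $u\in S$.*

*Proof* The case $n=1$ is trivial. Let $n\ge2$ and $\rho>0$. By Lemma 1, the set
$$C:=\operatorname{cl}(S+\mathbb R^n_+)\cap(v-\rho\mathbf 1+\mathbb R^n_+)$$
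satisfies the hypotheses of Lemma 2 and contains no point $u<v$. For $j\in I_n$, let $G_j$ be the function (3) with $w=v$.

Irreducibility provides $u\in S$ with $u_i<v_i$ for all $i\ne j$. Hence $G_j(\alpha)>-\infty$ for some $\alpha<0$, and $G_j$ is continuous at $0$ by Theorem 1. We have $G_j(0)\ge0$, while $G_j(s)\le0$ for $s<0$. Therefore $G_j(0)=0$.

For any $u\in S$, the point
$$v+\operatorname{loss}(u-v)(\mathbf 1-e_j)-\min\{v_j-u_j,\rho\}\,e_j$$
is at least $u$ and at least $v-\rho\mathbf 1$, so it belongs to $C$. Thus
$$\min\{v_j-u_j,\rho\}\le G_j(\operatorname{loss}(u-v)). \tag{7}$$
If $u\le v$, the right side vanishes for every $j$, whence $u=v$. This proves 1°. If $S$ is bounded below, choose $\rho$ with $S\subseteq v-\rho\mathbf 1+\mathbb R^n_+$. Assertions 2° and 3° then follow from (7) and Theorem 1 with $\beta=0$. □

**Theorem 3** *Let $S\subseteq\mathbb R^n$, $n\ge2$, be closely $\omega$-convex and bounded below. If $(\mathrm D_2)$ holds, then*
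$$\mathcal H^{n-1}(\text{w-min}\,S\setminus\text{r-min}\,S)=0 .$$

*Proof* We first show that the irreducible points which are not properly minimal form an $\mathcal H^{n-1}$-null set. Put $C=\operatorname{cl}(S+\mathbb R^n_+)$. For $j\in I_n$, let $N^j$ consist of the points $v\in\operatorname{bd}C$ such that:

(a) some $u\in C$ satisfies $u_i<v_i$ for all $i\ne j$;

(b) for every $q\in\mathbb N$, some $u\in C$ satisfies $v_j-u_j>q\max_{i\ne j}(u_i-v_i)^+$.

Every point under consideration lies in some $N^j$. Condition (a), and condition (b) for each fixed $q$, are open in $v$. Hence $N^j$ is a Borel set.

Fix $j$, choose $i_0\ne j$, and put $H=\{z\in\mathbb R^n\mid z_{i_0}=0\}$. The function $\varphi(z)=\min\{s\mid z+s\mathbf 1\in C\}$ is finite and 1-Lipschitz for the maximum norm. Thus $\Phi(z)=z+\varphi(z)\mathbf 1$ is a Lipschitz map of $H$ onto $\operatorname{bd}C$. By Fubini's theorem, to prove $\mathcal H^{n-1}(N^j)=0$ it suffices to show that, for each $w\in H$, the set
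$$T:=\{\tau\in\mathbb R\mid\Phi(w-\tau e_j)\in N^j\}$$
has Lebesgue measure zero.

Let $G$ be given by (3), and let $U$ be the interior of $\{s\mid G(s)>-\infty\}$. By Lemma 2 and Theorem 1, $G$ is locally absolutely continuous on $U$. Let $Z\subseteq U$ be the null set where $G$ has no finite derivative. For $\tau\in T$, put $s=\varphi(w-\tau e_j)$. Then
$$v:=\Phi(w-\tau e_j)=w+s(\mathbf 1-e_j)-(\tau-s)e_j .$$
By (a), $s\in U$. Clearly $\tau-s\le G(s)$. If the inequality were strict, continuity would give $s'<s$ with $G(s')>\tau-s$, and so a point $u\in C$ with $u<v$. This is impossible on $\operatorname{bd}C$. Hence $\tau=s+G(s)$.

By (b), for every $q$ there is $b_q>0$ with $G(s+b_q)-G(s)>qb_q$. Since $G$ is bounded above, $b_q\to0$, and so $s\in Z$. Thus $T$ lies in the image of $Z$ under the locally absolutely continuous function $s\mapsto s+G(s)$. This image is null, which proves the first claim.

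Now let $v\in\text{w-min}\,S\setminus\text{r-min}\,S$, and choose a minimal $I$ with $v_I\in\text{w-min}\,S_I$. Then $m:=|I|\ge2$. By the first claim applied to $S_I$, the point $v_I$ belongs to a set $N_I$, depending only on $S$ and $I$, with $\mathcal H^{m-1}(N_I)=0$.

If a set has diameter at most $\delta\le1$, its product with a unit cube of $\mathbb R^{n-m}$ is covered by $O(\delta^{m-n})$ sets of diameter $O(\delta)$. Hence $\mathcal H^{n-1}(N_I\times\mathbb R^{n-m})=0$. Taking the union over $I$ completes the proof. □

## 4 Counterexamples

Our main example rests on the following function.

**Lemma 4** *For every nonzero modulus $\omega$ there are an odd, continuous, strictly increasing function $g:\mathbb R\to\mathbb R$ and positive continuous functions $P_m$, $m\ge0$, with the following properties:*

1° *If $4^{-m-1}<|s-t|\le4^{-m}$, then $\ \frac12P_m(t)\le\dfrac{g(s)-g(t)}{s-t}\le2P_m(t)$.*

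2° *If $|s-t|\le1$, then $g(M(s,t))\ge\frac12(g(s)+g(t))$.*

3° *If $(\mathrm D_1)$ fails, then $P_m(t)\to\infty$ on a dense set containing $0$.*

4° *If $(\mathrm D_2)$ fails, then $\inf_mP_m(t)=0$ for almost every $t$.*

*Proof* Put $c=2^{-12}$ and $b_k=\omega(4^{-k})$. Define $a_0=cb_0$ and $a_k=c(b_k-b_{k-1}/4)$ for $k\ge1$. Since $b_{k-1}/4\le b_k\le b_{k-1}$, we have
$$0\le a_k\le cb_k,\qquad\sum_{k=0}^m4^ka_k=c\,4^mb_m. \tag{8}$$
Let
$$P_m(t):=\prod_{k=0}^m(1+a_k\cos4^kt),\qquad g_m(t):=\int_0^tP_m(\tau)\,d\tau .$$

Fix $m$ and put $Q_N=P_N/P_m$ for $N\ge m$. For $k>m$, expand $Q_k-Q_{k-1}=a_k\cos(4^k\tau)\,Q_{k-1}$ in complex exponentials. All its frequencies have absolute value at least $\frac23 4^k$. The absolute values of its coefficients have sum at most $cb_m2^{k-m-1}$. Hence, on every bounded interval $J$,
$$\Bigl|\int_J(Q_N-1)\Bigr|\le\sum_{k>m}3\cdot4^{-k}cb_m2^{k-m-1}=\tfrac32cb_m4^{-m}. \tag{9}$$
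The same argument gives $|g_k-g_{k-1}|\le3\cdot2^{-k}$. So $g_k$ converges uniformly to an odd continuous function $g$.

By (8), $|(\ln P_m)'|\le2c\,4^mb_m$. It follows that $|P_m(\tau)-P_m(t)|\le3cb_mP_m(t)$ whenever $|\tau-t|\le4^{-m}$. Write
$$P_N(\tau)-P_m(t)=\bigl(P_m(\tau)-P_m(t)\bigr)Q_N(\tau)+P_m(t)\bigl(Q_N(\tau)-1\bigr).$$
Integrate this identity between $t$ and $s$, use $Q_N>0$ and (9), and let $N\to\infty$. Since $3(1+\frac32c)+\frac32\le5$, we obtain
$$|g(s)-g(t)-P_m(t)(s-t)|\le5cb_m4^{-m}P_m(t)\qquad(|s-t|\le4^{-m}). \tag{10}$$
As $20c<1/2$, this proves 1°. It also shows that $g$ is strictly increasing.

For 2°, let $4^{-m-1}<h=t-s\le4^{-m}$ and $z=(s+t)/2$. Applying (10) twice at $z$ gives
$$\tfrac12(g(s)+g(t))-g(z)\le5cb_m4^{-m}P_m(z). \tag{11}$$
On the other hand,
$$M(s,t)-z=\tfrac12h\,\omega(h)\ge\tfrac12 4^{-m-1}b_{m+1}\ge4^{-m}b_m/32 .$$
Let $l$ be the least integer with $4^{-l}\le b_m/32$. Then $l\ge3$ and $b_m<128\cdot4^{-l}$, so $lb_m\le6$. Therefore
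$$P_{m+l}(z)\ge(1-cb_m)^lP_m(z)\ge(1-6c)P_m(z)\ge\tfrac12P_m(z).$$
Using 1° at the scale $4^{-m-l}$, we deduce
$$g(M(s,t))-g(z)\ge g(z+4^{-m-l})-g(z)\ge\tfrac14 4^{-m-l}P_m(z)\ge\tfrac1{512}b_m4^{-m}P_m(z).$$
Since $5c<1/512$, comparison with (11) proves 2°.

For $p\in\{1,2\}$, Minkowski's inequality gives
$$\Bigl(\sum_{k\le m}a_k^p\Bigr)^{1/p}\ge\frac{3c}4\Bigl(\sum_{k\le m}b_k^p\Bigr)^{1/p}.$$
Thus $\sum_ka_k^p=\infty$ when $(\mathrm D_p)$ fails. If $t=2\pi j4^{-l}$ with integers $j,l$, then $\cos4^kt=1$ for all large $k$. This proves 3°.

Assertion 4° is the classical singularity criterion for Riesz products, whose short proof we recall. Put $A_m=\sum_{k\le m}a_k^2$. The inequality $\ln(1+u)\le u-u^2/4$, valid for $|u|<1$, gives
$$\ln P_m(t)\le R_m(t)-\frac{A_m}8,\qquad R_m(t):=\sum_{k\le m}\Bigl(a_k\cos4^kt-\frac{a_k^2}8\cos(2\cdot4^kt)\Bigr).$$
By orthogonality, the mean square of $R_m$ over a period is at most $A_m$. Since $A_m\to\infty$, Chebyshev's inequality shows that $P_m\to0$ in measure on each period. This implies 4°. □

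**Theorem 4** *Let $n\ge2$ and suppose that $\omega$ fails $(\mathrm D_1)$. There are a compact cube $D\subseteq\mathbb R^{n-1}$ and a continuous $\omega$-subconvexlike function $F:D\to\mathbb R^n$ such that $\text{s-min}\,F(D)=F(D)$ and $\mathcal H^{n-1}(F(D))>0$, while the set*
$$R:=\{x\in D\mid F(x)\in\text{r-min}\,F(D)\}$$
*has the following properties:*

1° *$R$ is meagre in $D$.*

2° *If $(\mathrm D_2)$ also fails, then $R$ is Lebesgue null and $\mathcal H^{n-1}(F(R))=0$.*

*Proof* Put $d=n-1$, $D=[0,1/d]^d$ and $\sigma(x)=x_1+\dots+x_d$. Apply Lemma 4 to the modulus $\tilde\omega=\omega/d^2$, and define
$$F(x):=\bigl(x_1,\dots,x_d,-g(\sigma(x))\bigr).$$
Let $x,y\in D$, $z=M_\omega(x,y)\in D$ and $h=|\sigma(x)-\sigma(y)|\le1$. Some $i$ satisfies $|x_i-y_i|\ge h/d$. Hence
$$\sigma(z)\ge\frac{\sigma(x)+\sigma(y)}2+\frac h{2d}\,\omega\Bigl(\frac hd\Bigr)\ge M_{\tilde\omega}(\sigma(x),\sigma(y)).$$
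Lemma 4 (2°) gives $F(z)\le M_\omega(F(x),F(y))$, so $F$ is $\omega$-subconvexlike.

If $F(y)\le F(x)$, then $y\le x$ and $\sigma(y)\ge\sigma(x)$, whence $y=x$. Thus all outcomes are strongly minimal. Since $F(D)$ projects onto $D$, it has positive $\mathcal H^d$-measure.

Let $x\in R\cap\operatorname{int}D$. A small move in the direction $-\mathbf 1$ decreases all criteria except the last. For $j\le d$, a small move in the direction $(d+1)e_j-\mathbf 1$ decreases all except the $j$th. So $F(x)$ is irreducible, and therefore $F(x)\in\text{p-min}\,F(D)$. Put $t=\sigma(x)$. Comparing $x$ with $x\pm he_1$, we find $L>0$ such that
$$g(t+h)-g(t)\le Lh,\qquad h\le L\bigl(g(t)-g(t-h)\bigr)$$
for all small $h>0$. By Lemma 4 (1°), $t$ belongs to one of the closed sets
$$T_q:=\{\tau\in[0,1]\mid1/q\le P_m(\tau)\le q\text{ for all }m\},\qquad q\in\mathbb N .$$
Consequently $R\subseteq\operatorname{bd}D\cup\bigcup_qD_q$, where $D_q=D\cap\sigma^{-1}(T_q)$. By Lemma 4 (3°), each $T_q$, and hence each $D_q$, is nowhere dense. This proves 1°.

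If $(\mathrm D_2)$ fails, then $T_q$ is null by Lemma 4 (4°), and so is $D_q$. By Lemma 4 (1°), $g$ is $2q$-Lipschitz on $T_q$. Hence $F$ is Lipschitz on $D_q$, and $\mathcal H^d(F(D_q))=0$. Finally, $F$ maps each facet of $D$ onto the graph of a continuous function of $d-1$ variables, lying in a $d$-dimensional hyperplane. Such a graph is $\mathcal H^d$-null. This proves 2°. □

The remaining examples have the form
$$F_g(t):=(t,\dots,t,-g(t))\in\mathbb R^n, \tag{12}$$
where $g$ is continuous and strictly increasing on an interval. All outcomes are strongly minimal. At an interior point, a selection of criteria retains weak minimality only if it contains both $-g$ and a copy of $t$. All such selections have the same gain and loss. Moreover, $F_g$ is $\omega$-subconvexlike provided that
$$g(M(s,t))\ge-M(-g(s),-g(t))\quad\text{for all }s<t. \tag{13}$$
In particular, it suffices that $g(M(s,t))\ge\frac12(g(s)+g(t))$.

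*Example 1* Let $\omega\ne0$, $T=\exp(1/\omega(1))$ and $g(t)=t\ln t$ on $[T,\infty[$. For $s<t$ put $h=t-s$ and $z=(s+t)/2$, so that $z\ge\max\{1,h/2\}$. We have $\ln(1+u)\le u$, $g'\ge1/\omega(1)$ and $\omega(h)\ge\omega(1)\min\{h,1\}$. These inequalities give
$$\frac{g(s)+g(t)}2-g(z)\le\frac{h^2}{4z}\le\frac h2\min\{h,1\}\le g(M(s,t))-g(z).$$
Thus $F_g$ is $\omega$-subconvexlike. No outcome $F_g(t)$ with $t>T$ is recovered, because $(g(s)-g(t))/(s-t)\to\infty$ as $s\to\infty$.

*Example 2* Let $\omega=\omega_\theta$ and $\gamma(\theta)<q<1$, so that $(1-\theta)^q<\theta$. Put
$$K=\frac{1-\theta}{\theta-1/2},\qquad A=\frac{K^q}{\theta-(1-\theta)^q},\qquad g(t)=\begin{cases}t^q,&0\le t\le1,\\-A|t|^q,&-1\le t<0.\end{cases}$$
With $z=(1-\theta)s+\theta t$, condition (13) reads $g(z)\ge\theta g(s)+(1-\theta)g(t)$. We check it in three cases.

If $0\le s<t$, it follows from concavity and $\theta>1/2$.

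If $s<t\le0$, it says that $\psi(r):=\theta+(1-\theta)r^q-(1-\theta+\theta r)^q$ is nonnegative at $r=t/s\in[0,1[$. The function
$$r^{1-q}\psi'(r)/q=1-\theta-\theta\bigl(\theta+(1-\theta)/r\bigr)^{q-1}$$
is decreasing. So $\psi$ attains its minimum over $[0,1]$ at an endpoint, and we have $\psi(0)>0=\psi(1)$.

Finally, let $s<0<t$. If $z\ge t/2$, then $g(z)\ge g(t)/2\ge(1-\theta)g(t)$, which suffices. Otherwise $t<K|s|$, and
$$g(z)\ge g((1-\theta)s)=\theta g(s)+K^q|s|^q\ge\theta g(s)+g(t).$$

Hence $F_g$ is bounded and $\omega_\theta$-subconvexlike. It satisfies $F_g(0)=0$ and $\operatorname{gain}(F_g(t))=\operatorname{loss}(F_g(t))^q$ for $0<t\le1$.

## 5 Decomposition of vector equilibrium problems

Let $D$ be a nonempty subset of a real linear space, and let $f:D\times D\to\mathbb R^n$ satisfy $f(x,x)=0$ for all $x\in D$. For $\emptyset\ne I\subseteq I_n$, the weak solutions of the subproblem governed by $f_I$ form the set
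$$\text{w-eq}(D\mid f_I):=\{x\in D\mid0\in\text{w-min}\,f_I(x,D)\}.$$
The sets $\text{s-eq}(D\mid f_I)$ and $\text{p-eq}(D\mid f_I)$ of strong and proper solutions are defined in the same way. Theorem 3 of Popovici (2017) states that
$$\text{w-eq}(D\mid f)=\bigcup_{\emptyset\ne I\subseteq I_n}\text{p-eq}(D\mid f_I) \tag{14}$$
whenever every $f(x,\cdot)$ is $\mathbb R^n_+$-subconvexlike.

Fix $n\ge2$ and a modulus $\omega$. Let $\mathcal E_\omega$ be the class of all bifunctions as above, on arbitrary $D$, for which every $f(x,\cdot)$ is $\omega$-subconvexlike. Let $\mathcal E_\omega^{\mathrm b}$ be the subclass for which every $f(x,D)$ is also bounded below.

**Theorem 5** *The following hold:*

1° *Every $f\in\mathcal E_\omega$ satisfies $\text{w-eq}(D\mid f)=\bigcup_{\emptyset\ne I\subseteq I_n}\text{s-eq}(D\mid f_I)$.*

2° *Formula (14) holds for all $f\in\mathcal E_\omega$ if and only if $\omega=0$.*

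3° *Formula (14) holds for all $f\in\mathcal E_\omega^{\mathrm b}$ if and only if $\omega$ satisfies $(\mathrm D_1)$.*

4° *If $(\mathrm D_1)$ fails, there is a bounded continuous $f\in\mathcal E_\omega^{\mathrm b}$ on $D=\mathbb R$, with $f(x,y)=-f(y,x)$, such that every point is a strong solution and no subproblem has a proper solution.*

*Proof* The inclusions "$\supseteq$" in 1° and (14) always hold. Given a weak solution $x$, choose a minimal $I$ with $0\in\text{w-min}\,f_I(x,D)$. By Lemma 1, Theorem 2 applies to $S=f_I(x,D)$ and $v=0$. It yields 1° and the sufficiency in 3°.

The sufficiency in 2° is Popovici's theorem. For the necessity, take $f(x,y)=F_g(y)-F_g(x)$ with $g$ from Example 1.

For 4°, take $g$ from Lemma 4 and put
$$f(x,y):=F_g\Bigl(\frac{y-x}{2(1+|y-x|)}\Bigr).$$
This bifunction is bounded and continuous, and $f(x,y)=-f(y,x)$ because $g$ is odd. For every $x$ we have $f(x,\mathbb R)=F_g(\,]-\frac12,\frac12[\,)$. This set is closely $\omega$-convex by Lemma 4 (2°), and $0$ is strongly minimal in it. By Lemma 4 (1° and 3°), $g(h)/h\to\infty$ as $h\downarrow0$. In view of the observations following (12), the point $0$ is not recovered. This proves 4°, and with it the necessity in 3°. □

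For $f(x,y)=F(y)-F(x)$, formula (14) says that $\text{w-min}\,F(D)=\text{r-min}\,F(D)$. Allowing a null set of exceptions moves the threshold.

**Theorem 6** *For every $n\ge2$ and every modulus $\omega$, the following are equivalent:*

1° *$\omega$ satisfies $(\mathrm D_2)$.*

2° *For every $\omega$-subconvexlike $F:D\to\mathbb R^n$ with range bounded below, $\mathcal H^{n-1}$-almost every point of $\text{w-min}\,F(D)$ belongs to $\text{r-min}\,F(D)$.*

3° *For every continuous $\omega$-subconvexlike $F:D\to\mathbb R^n$ on a compact cube $D\subseteq\mathbb R^{n-1}$ with $\mathcal H^{n-1}(\text{w-min}\,F(D))>0$, we have $\mathcal H^{n-1}(\text{r-min}\,F(D))>0$.*

*Proof* Theorem 3 shows that 1° implies 2°, which clearly implies 3°. If 1° fails, then $(\mathrm D_1)$ fails as well, and Theorem 4 (2°) contradicts 3°. □

Thus, for the Geraghty–Lin means, the decomposition can fail almost everywhere however close $\theta$ is to $1/2$. The next result identifies what remains of it.

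**Corollary 1** *Let $1/2<\theta<1$ and $f\in\mathcal E^{\mathrm b}_{\omega_\theta}$. For every weak solution $x$ there are a nonempty $I\subseteq I_n$ and $L>0$ such that*
$$\operatorname{gain}(f_I(x,y))\le L\operatorname{loss}(f_I(x,y))^{\gamma(\theta)}\quad\text{for all }y\in D .$$
*For every $n\ge2$, this statement is false with any exponent larger than $\gamma(\theta)=\ln\theta/\ln(1-\theta)$.*

*Proof* Choose $I$ as in the proof of Theorem 5 and apply Theorem 2 (3°). Given $\gamma'>\gamma(\theta)$, take $g$ from Example 2 with $q<\gamma'$, and put $f(x,y)=F_g(y)-F_g(x)$. At $x=0$, the estimate with exponent $\gamma'$ would force $I$ to contain both types of criteria. It would then give $y^q\le Ly^{\gamma'}$ for all $0<y\le1$, which is impossible. □

*Remark 2* The sufficiency in Theorem 5 (3°) cannot be obtained by linear scalarization of $f$ for any $\omega\ne0$. Indeed, restrict Example 1 to $[T,T+1]$. All outcomes are then properly minimal. However, every nonzero nonnegative combination of the criteria is strictly concave or strictly increasing, so it has no interior minimizer.

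*Remark 3* Popovici (2017, Remark 5) suggests seeking extensions along the lines of La Torre and Popovici (2010). In Theorem 4, each criterion is a continuous strictly monotone function of a linear form, and so is explicitly quasiconvex along all segments. Explicit quasiconvexity along arcs therefore cannot by itself guarantee (14), even for a set of weakly minimal outcomes of positive surface measure.
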